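# Short near-threshold pathways and the limits of local methods: the case of the pure spherical $p$-spin model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how complicated a path between two minima of the pure spherical $p$-spin model, $p\ge3$, must be in order to stay close to the threshold energy $\epsilon_{\rm th}$. For fixed $k$ and large dimension $N$, we prove that with high probability every pair of local minima is joined by $k$ geodesic arcs along which the energy density is at most $\epsilon_{\rm th}+Ck^{-2/3}$. We then consider local methods, which build a path from $o(N)$ adaptive evaluations of gradients or Hessian–vector products. For a landscape conditioned on two orthogonal stationary points with energies between the ground state and the threshold, every such path with $k$ arcs climbs to at least $\epsilon_{\rm th}+c(\log k)^{-6}$. A local construction attains $\epsilon_{\rm th}+C\log\log k/\log k$. In this ensemble, polynomially many arcs therefore suffice to come within $\eta$ of the threshold, while local methods need $\exp(c\eta^{-1/6})$. We do not decide whether typical distant minima can be joined strictly below the threshold.

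---

Barriers in high-dimensional landscapes are usually estimated by drawing a simple path between two minima and improving it with local information. The nudged elastic band and string methods work in this way [1,2], as do studies of mode connectivity in neural networks [3,4]. Pacco, Biroli and Ros [5] analyzed a first step of this procedure in the pure spherical $3$-spin model, bending the geodesic along directions read off from the Hessians at its endpoints. Some of these deformations lower the barrier, but between two minima all of them exceed the threshold. The authors suggested that better paths might exist which the local curvature is unable to reveal.

Two questions follow. How low can a simple path be? And can the best simple paths be found from local information, if it is gathered repeatedly and anywhere in the landscape?

Just above the threshold the sublevel sets are connected. This follows from Morse theory and the absence of low-index stationary points at higher energies [6], but the argument does not control the length of the paths. Two-point complexities indicate that threshold states have arbitrarily close neighbors [7,8], and three-point complexities suggest chains of minima with geometrically decaying overlaps [9]. Dynamical approaches to connectivity and escape are developed in [10–12]. On the algorithmic side, local optimization reaches $\epsilon_{\rm th}$ [13,14], and for even $p$ stable algorithms cannot do better [15]. These algorithmic results concern finding one low configuration.

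Here we show that finding a *path* at the threshold level behaves very differently. Simple paths approach the threshold at a polynomial rate, whereas local methods approach it only logarithmically. All proofs are in the Appendices.

***The structure of the energy landscape.*** Fix $p\ge3$. On the unit sphere of $\mathbb R^N$, the energy density is the centered Gaussian polynomial with
$$\mathbb E[\epsilon(\sigma)\epsilon(\sigma')]=\frac{(\sigma\cdot\sigma')^p}{2N}.$$
Its minimum converges to $\epsilon_{\rm gs}$, and the threshold is $\epsilon_{\rm th}=-\sqrt{2(p-1)/p}$.

Typical pairs of minima are asymptotically orthogonal. To describe such a pair, fix orthonormal vectors $\sigma^0,\sigma^1$ and energies $\epsilon_0,\epsilon_1\in[\epsilon_{\rm gs},\epsilon_{\rm th}]$. Let $\mathbb P_*$ be the law of the landscape conditioned on each $\sigma^a$ being a stationary point of energy $\epsilon_a$. This is the Gaussian conditioning used in the annealed computation of [5], at overlap zero.

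An event holds *with overwhelming probability* if its probability is at least $1-e^{-cN}$ for large $N$. Here $c>0$ may depend on all parameters other than $N$.

***Interpolating paths and local methods.*** A *$k$-path* is a concatenation of at most $k$ minimizing geodesic arcs. It has length at most $\pi k$ and spans at most $k+1$ dimensions. The *barrier* of a path $\Gamma$ is $\mathcal B(\Gamma)=\max_{\sigma\in\Gamma}\epsilon(\sigma)$.

Let $J$ be the symmetric tensor of couplings. For a symmetric tensor $S$ of order $p-1$, define $J[S]\in\mathbb R^N$ by $w\cdot J[S]=\langle J,S\otimes w\rangle$. A *local method* maintains a subspace $V$, initially ${\rm span}(\sigma^0,\sigma^1)$, and performs operations of two kinds:

1. adjoin to $V$ any vector of $\mathbb R^N$;
2. choose $S\in{\rm Sym}^{p-1}(V)$ and receive $J[S]$.

Each choice is an arbitrary measurable function of the previous answers and of independent randomness. No limit is placed on computation. The output is a path from $\sigma^0$ to $\sigma^1$ on the unit sphere of the final subspace $V$.

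A gradient or a Hessian–vector product at any configuration costs at most three operations. The class thus contains the elastic band and string methods, the direction ${\bf v}_{\rm Hess}$ of [5], and Lanczos approximations of soft modes. Reading an entire Hessian takes order $N$ operations and is not covered by Theorem 2 below.

***Results.*** The first result holds for all pairs of minima simultaneously.

**Theorem 1 (short paths exist).** *For every $p\ge3$ there is $C_p$ such that, for each fixed $k\ge1$, the following holds with overwhelming probability. Any two configurations of energy at most $\epsilon_{\rm th}+k^{-2/3}$, in particular any two local minima, are joined by a $k$-path with*
$$\mathcal B(\Gamma)\le\epsilon_{\rm th}+C_p\,k^{-2/3}.$$
*The same conclusion holds for $\sigma^0,\sigma^1$ under $\mathbb P_*$.*

**Theorem 2 (local methods need long paths).** *For every $p\ge3$ there is $c_p>0$ with the following property. Fix $\ell\ge2$ and a local method with $o(N)$ operations. With overwhelming probability under $\mathbb P_*$, every path from $\sigma^0$ to $\sigma^1$ of length at most $\ell$ on the unit sphere of its final subspace satisfies*
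$$\mathcal B(\Gamma)\ge\epsilon_{\rm th}+\frac{c_p}{(\log\ell)^6}.$$

The logarithmic dependence is correct, up to its exponent.

**Theorem 3 (a local construction).** *For every $p\ge3$ and fixed $k\ge16$ there is a local method, with a number of operations independent of $N$, whose output is a $k$-path satisfying*
$$\mathcal B(\Gamma)\le\epsilon_{\rm th}+C_p\frac{\log\log k}{\log k}$$
*with $\mathbb P_*$-probability tending to one.*

Under $\mathbb P_*$, the level $\epsilon_{\rm th}+\eta$ is therefore reached by paths with $O(\eta^{-3/2})$ arcs. For small $\eta$, a local method needs at least $\exp(c\eta^{-1/6})$ arcs.

The idea behind Theorem 1 is to spread a barrier along the path. From each minimum one can follow soft Hessian directions for a long time while staying near the threshold. Gluing two such paths creates one high-energy defect. The defect can be placed at many different positions without changing the overlaps between the vertices. A minimax principle then produces a single path that does as well as the average of these profiles. This step uses a global Gibbs measure.

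Theorem 2 rests on a rigidity property. Near-threshold configurations accessible to a local method are arranged approximately as a forest, in which $\sigma^0$ and $\sigma^1$ belong to different trees. A path can cross from one tree to the other only by accumulating the errors in this approximation, and these grow only logarithmically with its length.

***Discussion.*** Low-dimensional interpolation, as proposed in [5], is enough to approach the threshold: the required dimension is independent of $N$ and polynomial in the accuracy. The limitation lies in the use of local information. For orthogonal endpoints, iterating gradient or Hessian corrections, even $o(N)$ times, cannot produce the paths of Theorem 1. Slow convergence of an elastic band calculation with the number of images may therefore be a property of the method, even when much simpler paths exist.

We do not claim that the exponents $2/3$ and $6$ are optimal. We also prove no lower bound on the barrier of unrestricted paths. In particular, these theorems do not settle whether typical distant minima can be connected strictly below $\epsilon_{\rm th}$.

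## Appendix A: Notation and preliminary facts

We change sign and normalization, so that low energies become high values:
$$f(x)=-\sqrt2\,\epsilon(x)=\frac{\langle J,x^{\otimes p}\rangle}{\sqrt N},\qquad E=2\sqrt{\frac{p-1}p},\qquad G(x)=f(x)-E|x|^p.$$
Here $J$ is a standard Gaussian vector in ${\rm Sym}^p(\mathbb R^N)$, and $x$ ranges over $\mathbb R^N$. Set $E_a=-\sqrt2\epsilon_a$. The replica symmetric bound on the ground state gives $E\le E_a\le\sqrt p$. Constants $c,C$ depend only on $p$, except in probability bounds.

For $p\ge3$, the conditioning in $\mathbb P_*$ fixes distinct coefficients of $J$. It can be realized as
$$f_*(x)=f(x)-\sum_{a=0,1}(x\cdot\sigma^a)^{p-1}\Big[\nabla f(\sigma^a)\cdot\big(x-(x\cdot\sigma^a)\sigma^a\big)+\big(f(\sigma^a)-E_a\big)(x\cdot\sigma^a)\Big].\tag{1}$$

We use two known facts.

**(F1)** The norm of the $p$-linear form $J/\sqrt N$ has bounded second moment, and is at most $C$ with overwhelming probability. This is a standard net estimate. On this event all derivatives of $f$ and $f_*$ are bounded by $C$ on the ball of radius $2$.

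**(F2)** [13, Lemma 3]. For each $\zeta>0$ there are $b>0$ and $K<\infty$ such that, with overwhelming probability, the following holds at every unit vector $x$. The restriction of $\nabla^2f(x)$ to $x^\perp$ has at least $bN$ eigenvalues above $pE-\zeta$, and at most $K$ above $pE+\zeta$.

At a local maximum of $f$ on the sphere, this restriction is at most $pf(x)$. By (F2), all local minima of $\epsilon$ therefore have energy at most $\epsilon_{\rm th}+o(1)$.

## Appendix B: A minimax principle

The next proof uses symmetry and the log-concavity of the disorder given a Gibbs sample. The same mechanism underlies recent concavity theorems for free energies: see Pei's theorem as presented in [17], and the related result in [16].

**Lemma 1.** *Let a compact group act transitively on a compact space $\mathcal X$, and orthogonally on the space of a standard Gaussian vector $J$. For $1\le i\le m$, let $F_i(X)=\langle J,T_i(X)\rangle-c_i$. Assume that each $T_i$ is continuous and equivariant, with $|T_i|\le s$. Then*
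$$\mathbb E\max_X\min_iF_i(X)\ \ge\ \min_w\,\mathbb E\max_X\sum_iw_iF_i(X)-s\sqrt m,$$
*where $w$ ranges over probability vectors.*

*Proof.* With $dX$ the invariant probability measure, put
$$Z_w(J)=\int e^{\beta\sum_iw_iF_i(X)}dX,\qquad\Phi_\beta(w)=\beta^{-1}\mathbb E\log Z_w.$$
Let $w$ minimize $\Phi_\beta$, and sample $X$ from the corresponding Gibbs measure. Since $\partial_i\Phi_\beta=\mathbb EF_i(X)$, first-order optimality and the nonnegativity of relative entropy give
$$\mathbb EF_i(X)\ge\sum_jw_j\mathbb EF_j(X)\ge\Phi_\beta(w)\qquad\text{for every }i.$$

Given $X$, the density of $J$ is proportional to
$$\exp\Big(-\tfrac12|J|^2+\beta\sum_iw_iF_i(X)-\log Z_w(J)\Big).$$
The function $\log Z_w$ is convex in $J$, so the Hessian of the negative exponent is at least the identity. For such densities, the Brascamp–Lieb inequality [18] gives ${\rm Var}\langle J,T\rangle\le|T|^2$. Thus ${\rm Var}(F_i(X)\mid X)\le s^2$.

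By equivariance and transitivity, $\mathbb E[F_i(X)\mid X]$ does not depend on $X$. Hence ${\rm Var}\,F_i(X)\le s^2$, and
$$\mathbb E\min_iF_i(X)\ge\min_w\Phi_\beta(w)-s\sqrt m.$$
As $\beta\to\infty$, $\Phi_\beta(w)$ increases to $\mathbb E\max_X\sum_iw_iF_i(X)$. The convergence is uniform in $w$ by Dini's theorem. ∎

## Appendix C: Short paths and the proof of Theorem 1

Fix a small angle $\theta$, and set $\rho=\cos\theta$ and $n=\lceil\theta^{-6}\rceil$. Then $\rho^{n/2}\le\theta^4$.

### 1. Following soft directions

We refine the Hessian descent of [13] so as to control an entire geodesic arc.

**Lemma 2.** *Fix $d$. With overwhelming probability, for every unit vector $x$ and every subspace $W\ni x$ of dimension at most $d$, there is $z\perp W$ with $|z|=\tan\theta$ such that*
$$G(x+z)\ge G(x)-\theta^6,\qquad G(x+sz)\ge G(x)-C\theta^4\quad(0\le s\le1).$$

*Proof.* Let $L$ be large and $\zeta$ small, both depending on $\theta$. Set $\lambda=\tan\theta/\sqrt L$ and $z_i=\lambda(v_1+\dots+v_i)$. Choose the unit vector $v_i$ orthogonal to $W$, to $\nabla f(x)$ and $\nabla f(x+z_{i-1})$, and to $v_l$ and $\nabla^2f(x)v_l$ for $l<i$. Require also
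$$\nabla^2f(x+z_{i-1})[v_i,v_i]\ge pE|x+z_{i-1}|^{p-2}-\zeta,$$
$$\nabla^2f(x+2z_{i-1})[v_i,v_i]\le pE|x+2z_{i-1}|^{p-2}+\zeta.$$
By (F2) and homogeneity, the first inequality holds on a subspace of dimension proportional to $N$. All the other requirements are met by imposing a bounded number of linear conditions. So $v_i$ exists.

Each step decreases $G$ by at most $\zeta\lambda^2+C\lambda^3$. This gives the first claim for $z=z_L$.

The second difference of $\nabla^2f[v_i,v_i]$ over the points $x$, $x+z_{i-1}$, $x+2z_{i-1}$ is $O(\theta^2)$. The two displayed inequalities therefore imply $\nabla^2f(x)[v_i,v_i]\ge pE-C\theta^2$. The mixed terms vanish by construction. Consequently
$$G(x+sz)-G(x)=As^2+Bs^3+O(\theta^4),\qquad A\ge-C\theta^4.$$
The first claim gives $A+B\ge-C\theta^4$. Conclude by writing $As^2+Bs^3=As^2(1-s)+(A+B)s^3$. ∎

Start from any unit vector $u_0$ and iterate $u_{i+1}=\rho(u_i+z)$, taking each $z$ orthogonal to all vectors used before. Then $u_i\cdot u_l=\rho^{|i-l|}$. Join consecutive vertices by geodesics, and call the resulting path $u(t)$ a *ray*. Since $G$ is homogeneous and $\theta^6/(1-\rho^p)\le C\theta^4$,
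$$G(u(t))\ge G\big((u(t)\cdot u_0)u_0\big)-C\theta^4.\tag{2}$$
The increments $z$ may also be chosen orthogonal to any prescribed subspace of bounded dimension.

### 2. A chain with a movable defect

Fix deterministic orthonormal vectors $x,y$, and let $P$ project onto their span. Put
$$y'=\rho^nx+\sqrt{1-\rho^{2n}}\,y,\qquad F(v)=G(v)-G(Pv).$$
A *chain* is a sequence $X_0=x,\dots,X_n=y'$ with $X_i\cdot X_l=\rho^{|i-l|}$. Write $X(t)$, $t\in[0,n]$, for its geodesic interpolation. The vector $PX(t)$ is the same for all chains.

For each $0\le j\le n/2$ we construct a chain with a defect at $j$. Take a ray $u_0=x,\dots,u_j$ and a ray $v_n=y,\dots,v_j$, indexed backwards. Choose all their increments mutually orthogonal and orthogonal to $x,y$. By (2), $F\ge-C\theta^4$ on both rays. Define
$$Y_i=u_i\quad(i\le j),\qquad Y_i=v_i+\rho^{i-j}(u_j-v_j)\quad(i\ge j).$$
The vector $v_i-\rho^{i-j}v_j$ is orthogonal to $v_j$ and to every $u_l$. It follows that $Y_i\cdot Y_l=\rho^{|i-l|}$.

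Moreover $Y_n\cdot x=y'\cdot x$ and $|Y_n-y'|\le C\rho^{n/2}$. A plane rotation therefore fixes $x$, sends $Y_n$ to $y'$, and moves unit vectors by at most $C\theta^4$. It acts within the span of the two rays. Applying it to $Y$ gives a chain $X^{(j)}$ with
$$F(X^{(j)}(t))\ge-C\theta^4-C\rho^{t-j}\mathbf 1_{t\ge j}.\tag{3}$$
For every $t$, the average of the right side over $j$ is at least
$$-C\theta^4-\frac C{n(1-\rho)}\ge-C'\theta^4.\tag{4}$$

### 3. Spreading the defect, for all endpoints

To make the result uniform in the endpoints, we use Subag's device of many orthogonal replicas [19]. Let $\mathcal X$ be the set of $M$-tuples of chains $(X^1,\dots,X^M)$ such that $(1-P)X^a_i\perp(1-P)X^b_l$ whenever $a\ne b$. The group $O(N-2)$ fixing $x,y$ acts transitively on $\mathcal X$. Let $\mathcal T\subset[0,n]$ be a grid of mesh $\theta^3$.

The construction above can be performed $M$ times with mutually orthogonal increments. This gives, for each $j$, an element of $\mathcal X$ all of whose chains satisfy (3). By (4), for any probability weights $w_{a,t}$,
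$$\mathbb E\max_{\mathcal X}\sum_{a\le M,\,t\in\mathcal T}w_{a,t}F(X^a(t))\ge-C\theta^4-o(1).$$
The exceptional event contributes $o(1)$ by (F1).

Apply Lemma 1 to the tensors
$$T_{a,t}=N^{-1/2}\big(X^a(t)^{\otimes p}-(PX^a(t))^{\otimes p}\big),\qquad|T_{a,t}|\le N^{-1/2}.$$
An average is at least a minimum, so
$$Z=\max_{\mathcal X}\frac1M\sum_{a=1}^M\min_{t\in\mathcal T}F(X^a(t))\qquad\text{satisfies}\qquad\mathbb EZ\ge-C\theta^4-o(1).$$

The tensors $T_{a,t}$ and $T_{b,t'}$ are orthogonal when $a\ne b$. Hence $Z$ is $(MN)^{-1/2}$-Lipschitz in $J$, and
$$\mathbb P(Z\le\mathbb EZ-\theta^4)\le e^{-MN\theta^8/2}.$$
The pairs of unit vectors at overlap $\rho^n$ have a $\theta^4$-net of size at most $(C\theta^{-4})^{2N}$. Take $M$ large, independently of $N$. With overwhelming probability, every pair $(x,y')$ of the net is then joined by a chain on which $F\ge-C\theta^4$. Here (F1) extends the bound from $\mathcal T$ to all $t$.

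The vector $PX(t)$ is within $C\rho^{n/2}$ of $\lambda x$ or $\lambda y'$ for some $\lambda\in[0,1]$. If $G(x),G(y')\ge-C\theta^4$, it follows that $G(PX(t))\ge-C'\theta^4$. So $G\ge-C''\theta^4$ along the whole chain. Adding two short arcs, we can join any orthogonal pair on which $G\ge-C\theta^4$ in this way.

Given two arbitrary such points, run a ray of $n$ steps in their orthogonal complement. By (2), its endpoint has $G\ge-C\theta^4$. Join both points to it, using at most $2n+4$ arcs in total. Taking $\theta$ of order $k^{-1/6}$ proves the first assertion of Theorem 1 for large $k$. For bounded $k$ it follows from (F1) by enlarging $C_p$.

Finally, take $(x,y)=(\sigma^0,\sigma^1)$. Under the coupling (1), $F(v)$ changes by at most $\sum_a|\nabla f(\sigma^a)\cdot(1-P)v|$. By the orthogonality of the replicas, $Z$ changes by at most $C/\sqrt M$. The same argument therefore applies under $\mathbb P_*$. ∎

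## Appendix D: The landscape seen by a local method

We may assume that the adjoined vectors $v_1,\dots,v_d$ are orthonormal and orthogonal to $V_0={\rm span}(\sigma^0,\sigma^1)$. We may also assume that the queried tensors $S_1,\dots,S_m$ are orthonormal and orthogonal to both $(\sigma^a)^{\otimes(p-1)}$. After padding, $d$ and $m$ are deterministic and $o(N)$.

Let $P_j$ project onto $V_j=V_0\oplus{\rm span}(v_1,\dots,v_j)$, and let $\Pi_j$ project onto ${\rm Sym}^{p-1}(V_j)$. Write $V=V_d$ and $y(x)=\sqrt p\,x^{\otimes(p-1)}$.

**Lemma 3.** *Fix $\zeta>0$. With overwhelming probability under $\mathbb P_*$, there is a linear map $U:{\rm Sym}^{p-1}(V)\to V\ominus V_0$ such that*
$$\|U\|\le1,\qquad P_jU=P_jU\Pi_{j-1},\qquad U(\sigma^a)^{\otimes(p-1)}=0,\tag{5}$$
*and such that $|f-g|\le\zeta$ on the unit sphere of $V$, where*
$$g(x)=E_0(x\cdot\sigma^0)^p+E_1(x\cdot\sigma^1)^p+x\cdot Uy(x).\tag{6}$$

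*Proof.* We use sequential Gaussian conditioning, as in [20]. Reveal to the method, for free, the restriction of $f$ to its current subspace $W$. Let $\mathcal S$ be the span of the tensors queried so far and of the two tensors $(\sigma^a)^{\otimes(p-1)}$. The known part of $J$ is its projection onto
$${\rm Sym}^p(W)\oplus{\rm Sym}(\mathcal S\otimes W^\perp).$$
Given the past, the remaining part is standard Gaussian.

At a query, $g_i=\sqrt p\,P_{W^\perp}J[S_i]$ is thus conditionally standard Gaussian in $W^\perp$. For a fixed unit vector $a\in\mathbb R^m$ and any $w\in\mathbb R^N$,
$$\mathbb E\exp\Big(w\cdot\sum_ia_ig_i\Big)\le e^{|w|^2/2}.$$
Integrating over a Gaussian $w$ gives $\mathbb E\exp(t|\sum_ia_ig_i|^2/2)\le(1-t)^{-N/2}$ for $0<t<1$. A net in $a$ has size $e^{o(N)}$. Hence, for any fixed $\zeta'>0$, the map
$$\widetilde U=N^{-1/2}\sum_i(P_dg_i)\langle S_i,\cdot\rangle$$
has norm at most $1+\zeta'$ with overwhelming probability. Also $P_jg_i=0$ unless $S_i$ was queried before $v_j$ was adjoined. So $\widetilde U$ satisfies the two identities in (5).

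When $v_j$ is adjoined, decompose
$${\rm Sym}^p(V_j)\ominus{\rm Sym}^p(V_{j-1})={\rm Sym}(\mathcal S\otimes v_j)\oplus\mathcal N_j.$$
The first summands together contribute exactly $x\cdot\widetilde Uy(x)$ to $f(x)$. The projection of $J$ onto $\mathcal N_j$ is a fresh standard Gaussian. So is the unconditioned part of $J$ on $V_0$.

Let $r(x)$ be the total contribution of these fresh parts. Fix the coordinates of a unit vector $x$ in the basis $\sigma^0,\sigma^1,v_1,\dots,v_d$. Then $r(x)$ is a sum of conditionally Gaussian martingale increments of total variance at most $1/N$. It is also a homogeneous polynomial of degree $p$ in these coordinates. A net of size $e^{C(d+2)}$ gives $\sup|r|\le\zeta'$ with overwhelming probability. Take $U=\widetilde U/(1+\zeta')$ with $\zeta'$ small. ∎

## Appendix E: Rigidity of near-threshold configurations

Appendices E and F are deterministic consequences of (5) and (6). Put $\xi(q)=q^p$ and $\kappa=\sqrt{\xi''}$, so that $\int_0^q\kappa=Eq^{p/2}$. For a unit vector $x\in V$ define
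$$x_j=x\cdot v_j,\qquad n_j=|P_jx|,\qquad q_j=n_j^2,\qquad\Delta_j=q_j-q_{j-1}=x_j^2,$$
$$z=Uy(x),\qquad A=\sum_j\kappa(q_j)x_jv_j,\qquad D_j=|\Pi_jy(x)|^2-|P_jz|^2\ge0.$$
We call $j$ the *time*. Note that $|\Pi_jy(x)|^2=\xi'(q_j)$.

### 1. One configuration

Write $P_0x=n_0(\cos\alpha\,\sigma^0+\sin\alpha\,\sigma^1)$, and set
$$\psi(\alpha)=E_0\cos^p\alpha+E_1\sin^p\alpha-E+\frac12\sqrt{\frac p{p-1}}\big(1-\cos^{2p-2}\alpha-\sin^{2p-2}\alpha\big).$$
For small $\eta>0$, call $x$ *good* if $g(x)\ge E-\eta$ and $n_0\le a_0:=(21\eta)^{1/p}$.

**Lemma 4.** *Every unit vector satisfies $g(x)\le E+n_0^p\psi(\alpha)$. If $x$ is good, then*
$$|z-A|^2\le C\eta,\qquad\sum_jD_j\Delta_j\le C\eta,\qquad\big||P_jA|^2-\xi'(q_j)\big|\le C\eta.\tag{7}$$
*Moreover, for good $x$ one has $D_j\le C\sqrt\eta$ for all $j$, and $\Delta_j\le C\sqrt\eta$ whenever $n_j\ge1/100$.*

*Proof.* Let $K=p\sum_a(x\cdot\sigma^a)^{2p-2}$. By (5),
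$$s_j:=\xi'(q_{j-1})-K-|P_jz|^2\ge0.$$
Assume first that $q_0>0$. With $\kappa_j=\kappa(q_{j-1})$ and $z_j=z\cdot v_j$,
$$2x_jz_j=\kappa_j\Delta_j+\frac{z_j^2}{\kappa_j}-\frac{(z_j-\kappa_jx_j)^2}{\kappa_j}.$$
Since $\kappa$ is an increasing power function,
$$\sum_j\kappa_j\Delta_j\le\int_{q_0}^1\kappa-cH,\qquad H:=\sum_j\big(\kappa(q_j)-\kappa(q_{j-1})\big)\Delta_j.$$
Summation by parts gives
$$\sum_j\frac{z_j^2}{\kappa_j}\le\frac{\xi'(q_0)-K}{\kappa(q_0)}+\sum_j\frac{\xi'(q_j)-\xi'(q_{j-1})}{\kappa(q_j)}-\sum_js_j\Big(\frac1{\kappa(q_{j-1})}-\frac1{\kappa(q_j)}\Big).$$
The middle sum is at most $\int_{q_0}^1\kappa$, and the last bracket is at least $c\Delta_j$. Also $|z-A|^2\le2\sum_j(z_j-\kappa_jx_j)^2+CH$. Combining these estimates,
$$c\Big(|z-A|^2+\sum_js_j\Delta_j+H\Big)\le E+n_0^p\psi(\alpha)-g(x).\tag{8}$$
This extends to $q_0=0$ by continuity, and proves the first assertion.

For good $x$, the right side of (8) is at most $C\eta$, and $K\le\xi'(q_0)\le C\eta$. On $[0,1]$, increments of $\xi'$ and $\xi''$ are at most a constant times those of $\kappa$. The remaining bounds in (7) then follow from
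$$D_j=s_j+K+\xi'(q_j)-\xi'(q_{j-1}),\qquad|P_jA|^2=\sum_{l\le j}\xi''(q_l)\Delta_l.$$
The first and third bounds in (7) give $D_j\le C\sqrt\eta$. Finally, $n_j\ge1/100$ implies $c\Delta_j^2\le H$. ∎

### 2. Two configurations

For good $x,x'$, use primes for the quantities attached to $x'$, and put
$$R_j=n_jn'_j,\qquad\gamma_j=R_j-P_jx\cdot P_jx'=\frac{R_j}2\Big|\frac{P_jx}{n_j}-\frac{P_jx'}{n'_j}\Big|^2.$$
Both are nondecreasing in $j$, because $R_j-R_{j-1}\ge|x_jx'_j|$. The next lemma shows that projections which are nearly parallel at some time were much closer to parallel at earlier times.

**Lemma 5.** *If $x,x'$ are good and $n_j,n'_j\ge1/100$, then for all $i\le j$*
$$\gamma_i(R_j-R_i)\le C\big(\gamma_j^2+\sqrt{\eta\gamma_j}+\eta+D_j+D'_j\big).\tag{9}$$

*Proof.* Define $\Omega(x,x')=P_jA\cdot P_jA'-\langle\Pi_jy(x),\Pi_jy(x')\rangle$. Since $\kappa(q_l)\kappa(q'_l)=\xi''(R_l)$,
$$\Omega(x,x')=\sum_{l=1}^j\xi''(R_l)\big[(R_l-R_{l-1})-(\gamma_l-\gamma_{l-1})\big]-\xi'(R_j-\gamma_j).$$
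By monotonicity, the increments of $R$ contribute at least $\xi'(R_j)-\xi'(R_0)$. The increments of $\gamma$ subtract at most $\xi''(R_i)\gamma_i+\xi''(R_j)(\gamma_j-\gamma_i)$. Taylor expansion of the last term, together with $\xi'(R_0)\le C\eta$, yields
$$\Omega(x,x')\ge\gamma_i\big(\xi''(R_j)-\xi''(R_i)\big)-C\gamma_j^2-C\eta.\tag{10}$$
Because $p\ge3$ and $R_j\ge10^{-4}$, we have $\xi''(R_j)-\xi''(R_i)\ge c(R_j-R_i)$.

For an upper bound, let $\mu=(n_j/n'_j)^{p-1}$ and $Y=y(x)-\mu y(x')$. Then $|\Pi_jY|\le C\sqrt{\gamma_j}$. Polarization gives
$$2\mu\,\Omega(x,x')=\Omega(x,x)+\mu^2\Omega(x',x')+|\Pi_jY|^2-|P_j(A-\mu A')|^2.$$
By (7), the first two terms are $O(\eta)$, and
$$|P_j(A-\mu A')|^2\ge|P_jUY|^2-C\sqrt\eta\,|\Pi_jY|.$$
The quadratic form $|\Pi_jY|^2-|P_jUY|^2$ is positive semidefinite by (5). It is therefore at most $2D_j+2\mu^2D'_j$. Comparison with (10) proves (9). ∎

### 3. An approximate tree structure

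Set $\delta=\eta^{1/3}$ and $h=\eta^{1/6}$. For good $x,x'$, let $\tau(x,x')$ be the last time at which $\gamma_\tau\le\delta$. Define
$$\Lambda_j(x,x')=R_{\tau(x,x')}/R_j,$$
with $\Lambda_j=0$ if there is no such time. In particular, $\Lambda_j>1$ implies $\gamma_j\le\delta$.

If $\gamma_i\le\delta$ and $n_i,n'_i\ge1/100$, the normalized projections at time $i$ differ by at most $Ch$. Hence
$$\Big|\frac{n_l}{n_i}-\frac{n'_l}{n'_i}\Big|\le Ch\qquad(l\le i).\tag{11}$$

**Lemma 6.** *Consider a sequence of $k\ge2$ good points with $n_j\ge1/100$. Suppose that consecutive points have $\Lambda_j\ge6$. If $h\log k$ is smaller than a constant depending on $p$, then the first and last points have $\Lambda_j\ge5$.*

*Proof.* We show that
$$\Lambda_j(x,x'')\ge\lambda-Ch,\qquad\lambda:=\min\{\Lambda_j(x,x'),\Lambda_j(x',x'')\},\tag{12}$$
whenever $\lambda\ge2$ and the three points have $n_j\ge1/100$. Repeated halving of the sequence then loses at most $Ch\lceil\log_2k\rceil$, as in Gromov's tree approximation argument [21].

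Let $i=\min\{\tau(x,x'),\tau(x',x'')\}$, so that $i>j$. At time $i$ the three normalized projections are within $Ch$ of each other. For the pair $(x,x'')$ this gives $\gamma_i\le C\delta$, and (11) gives $R_i/R_j\ge\lambda-Ch$. By (9) and Lemma 4, for this pair and all $l\le i$,
$$\gamma_l(R_i-R_l)\le C_1\sqrt\eta=C_1\delta h.$$
Take the last $l$ with $R_l\le R_i-C_1h$. Then $l\ge j$ and $\gamma_l\le\delta$. After time $j$, the increments of $R$ are $O(\sqrt\eta)$, so $R_l\ge R_i-Ch$. This proves (12). ∎

**Lemma 7.** *If $x,x'$ are good, $n_j,n'_j\ge1/10$ and $\Lambda_j(x,x')\ge2$, then*
$$\Big|\frac{P_0x}{n_j}-\frac{P_0x'}{n'_j}\Big|\le C\eta^{3/8}.$$

*Proof.* Let $i_1,i_2$ be the first times at which $R$ reaches $\frac54R_j$ and $\frac32R_j$. Applying (9) between $i_2$ and $\tau(x,x')$ gives $\gamma_{i_2}\le C\sqrt\eta$. Therefore
$$\sum_{i_1<l\le i_2}x_lx'_l\ge R_{i_2}-R_{i_1}-\gamma_{i_2}\ge c.$$
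By Cauchy–Schwarz, $\sum_{i_1<l\le i_2}\min(\Delta_l,\Delta'_l)\ge c^2/2$. By (7), some $l\in(i_1,i_2]$ then has $D_l+D'_l\le C\eta$.

Apply (9) between $j$ and $l$ to obtain $\gamma_j\le C\eta^{3/4}$. The normalized projections at time $j$ thus differ by at most $C\eta^{3/8}$. Apply $P_0$ to their difference. ∎

## Appendix F: Proof of Theorem 2

Suppose that a path of length at most $\ell$ joins $\sigma^0$ to $\sigma^1$ on the unit sphere of $V$, and that $g\ge E-\eta$ along it. We obtain a contradiction when $\eta=c(\log\ell)^{-6}$ with $c$ small. Lemma 3 with $\zeta=\eta/2$ then proves the theorem.

### 1. Extracting a path of good points

On the diagonals $|\cos\alpha|=|\sin\alpha|$,
$$\psi(\alpha)\le2^{1-p/2}\sqrt p-E+\frac12\sqrt{\frac p{p-1}}\,(1-2^{2-p})<-\frac1{10}.$$
For $p=3$ the middle expression equals $-0.102\ldots$. For $p\ge4$ it is at most $1-\sqrt3+1/\sqrt3$. Hence $\psi\le-1/20$ in sectors of fixed width around the diagonals.

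By Lemma 4, no point of the path with $n_0\ge a_0$ projects into these sectors. Such points therefore form two disjoint closed classes, according to whether $P_0x$ is closer to $\pm\sigma^0$ or to $\pm\sigma^1$.

Let $x^B$ be the first point of the path in the second class. Let $x^A$ be the last point before it in the first class. The subpath between them consists of good points. Both ends have $n_0=a_0$, and the angle between $P_0x^A$ and $P_0x^B$ is at least a constant.

Place $k\le\ell/h+2$ points, called *beads*, on this subpath. Include both ends, and take the spacing to be at most $h$. With our choice of $\eta$, the product $h\log k$ is small enough for Lemma 6. Adjacent beads have $\tau=d$ and $R_\tau=1$, and their values of $n_j$ differ by at most $h$.

### 2. Propagation along the path

**Claim.** *Suppose that every bead of an interval has $n_j\le1/5$, and that its end beads $x,x'$ have $n_j\ge1/10$. Then $\Lambda_j(x,x')\ge2$.*

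We argue by downward induction on $j$. For $j=d$ the hypothesis is never satisfied.

Let $j'>j$ be the first time at which $n_{j'}(x)\ge2n_j(x)$. Write $t(w)=n_{j'}(w)/n_j(w)$, so that $t(x)=2+O(\sqrt\eta)$. Retain only the beads of the interval with $n_{j'}\ge1/10$. Both ends are retained. We show successively that every retained bead $w$ satisfies
$$1.9\le t(w)\le2.1,\qquad\Lambda_j(x,w)\ge5.\tag{13}$$
This holds for $x$. Assume it holds up to $w$, and let $w'$ be the next retained bead.

If $w,w'$ are adjacent, both have $n_{j'}\le0.43$, and so $\Lambda_{j'}(w,w')\ge2$. Otherwise, the beads between them have $n_{j'}<1/10$, while $w$ and $w'$ have $n_{j'}\le1/10+h$. The Claim at time $j'$ again gives $\Lambda_{j'}(w,w')\ge2$.

In either case (11) yields $1.8\le t(w')\le2.2$. Hence $n_j(w')\ge1/100$, and
$$\Lambda_j(w,w')=\Lambda_{j'}(w,w')\,t(w)\,t(w')\ge6.$$
The same bounds were obtained for all earlier consecutive retained beads. Lemma 6 therefore gives $\Lambda_j(x,w')\ge5$.

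Since $t(x)t(w')<5$, it follows that $\Lambda_{j'}(x,w')>1$. Now (11), applied to $x$ and $w'$, improves the estimate to $t(w')=2+O(h)$. This proves (13) for $w'$. Taking $w'=x'$ proves the Claim.

### 3. Conclusion

Let $j$ be the first time at which both $x^A$ and $x^B$ have $n_j\ge1/10$. Exchanging their names if necessary, we have $n_j(x^B)\le1/10+C\sqrt\eta$. Follow the beads from $x^B$. Stop at the first bead $w$ with $n_j(w)\ge3/20$, or at $w=x^A$ if there is none.

The Claim applies to this interval. Lemma 7 then gives
$$\frac{P_0w}{n_j(w)}=\frac{P_0x^B}{n_j(x^B)}+O(\eta^{3/8}).$$
The error is negligible compared with $a_0\ge\eta^{1/3}$.

If $n_j(w)\ge3/20$, this forces $n_0(w)>a_0$, although $w$ is good. Otherwise $w=x^A$, and $P_0x^A$ and $P_0x^B$ point in nearly the same direction. Both cases are impossible. ∎

## Appendix G: Proof of Theorem 3

We use a family of runs of an incremental gradient algorithm, in the spirit of [14]. Fix an integer $n\ge2$ and a deterministic unit vector $w\perp V_0$. For $a\in\{0,1\}$ and $0\le s\le\sqrt{1-1/n}$, put $\Delta=(1-s^2)/n$ and define
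$$X_0=s\sigma^a,\qquad v_1=w,\qquad X_j=X_{j-1}+\sqrt\Delta\,v_j.$$
Here $v_{j+1}$ is the normalized projection of $\nabla f(X_j)$ onto $V_j^\perp$, where $V_j$ is spanned by $V_0$ and the vectors $v_1,\dots,v_j$ of this run. The output $X_n$ is a unit vector. At $s=0$ it does not depend on $a$.

Let $q_j=s^2+j\Delta$ and $b_j^2=\xi'(q_j)-\xi'(q_{j-1})$. The tensors $y(X_j)-y(X_{j-1})$ have norm $b_j$ and are orthogonal to ${\rm Sym}^{p-1}(V_{j-1})$. Moreover $\nabla f(X_{j-1})\in V_j$, by stationarity when $j=1$ and by construction afterwards.

In the notation of Appendix D, the projection defining $v_{j+1}$ is therefore $b_jg_j/\sqrt N$. Its norm is $b_j+o(1)$. The decomposition in the proof of Lemma 3 gives
$$f(X_n)=E_as^p+\sum_{j=1}^{n-1}\sqrt\Delta\,b_j+o(1).$$
By Cauchy–Schwarz, $\sqrt\Delta\,b_j\ge\int_{q_{j-1}}^{q_j}\kappa$. Since $E_a\ge E$, we obtain $f(X_n)\ge E-C/n-o(1)$.

Run the algorithm on a fixed grid of values of $s$ containing both endpoints. With probability tending to one, every normalizing denominator is at least $b_j/2\ge n^{-C}$. By (F1), each step then multiplies the discrepancy between two runs by at most $n^C$. A grid of mesh $n^{-C'n}$ thus makes consecutive outputs differ by at most $1/n$.

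Join consecutive outputs by geodesics. The output at the largest $s$ is within $C/\sqrt n$ of the stationary point $\sigma^a$, so the arc joining them has $f\ge E_a-C/n$. The two families meet at $s=0$. Together they form a path from $\sigma^0$ to $\sigma^1$ with at most $n^{C''n}$ arcs, along which $f\ge E-C/n$.

For large $k$, take $n$ of order $\log k/\log\log k$. For bounded $k$, take the geodesic and enlarge $C_p$. ∎
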